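\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\RE}{Re}
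\DeclareMathOperator{\IM}{Im}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Observability from sets of finite measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which diffusion semigroups can be observed from a sensor set of finite measure. Consider a strongly continuous semigroup of integral operators over a non-atomic $\sigma$-finite measure space that is bounded on $L^2$ and on $L^\infty$. We show that the infimum of the times in which it is observable from some set of finite measure equals the infimum of the times at which it maps $L^\infty$ into $L^2$. No unique continuation property is assumed. For Schr\"odinger operators with a nonnegative, locally integrable potential, this time is half the abscissa of convergence of the heat trace. If the potential is also locally bounded on $\RR^d$, the optimal time is realized by a locally finite union of cubes, and we compute the minimal time of every measurable set that has a log-Lipschitz density on a sufficiently fine local scale. Finally, a single open set of arbitrarily small measure observes all semigroups with the Gelfand-Shilov smoothing effects considered in [arXiv:2201.09781].
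\end{abstract}

\maketitle

\section{Introduction and results}

A strongly continuous semigroup $(\cT(t))_{t\geq0}$ on $L^2(X)$ is \emph{observable} from a measurable set $\omega\subset X$ in time $T>0$ if
\begin{equation}\label{eq:obs}
	\norm{\cT(T)g}_{L^2(X)}^2\leq C\int_0^T\norm{\cT(t)g}_{L^2(\omega)}^2\dd t,\quad g\in L^2(X).
\end{equation}
This is equivalent to null-controllability of the adjoint equation from $\omega$. We denote the best constant in \eqref{eq:obs} by $C_T(\omega)\in[0,\infty]$, and we call
\[
	T(\omega)=\inf\{T>0\colon C_T(\omega)<\infty\}\in[0,\infty]
\]
the \emph{minimal time} of $\omega$.

The free heat semigroup on $\RR^d$ is observable precisely from the thick sets \cite{EV,WWZZ}, all of which have infinite measure. Necessary conditions on other unbounded domains were derived from heat kernel bounds in \cite{Miller05}. Confinement changes the picture. Dicke, Seelmann, and Veseli\'c showed that sets of finite measure suffice for the harmonic oscillator and for certain quadratic operators \cite{DSV1,DSV2}. The same is known for fractional Shubin operators with enough dissipation \cite{Martin2,AS} and for Schr\"odinger operators whose potential lies between two suitable powers of $\abs{x}$, see \cite{DSV3,ZZ,Wang}. These results are sufficient conditions, and they are obtained from spectral inequalities.

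Martin \cite{Martin1} and Dicke and Seelmann \cite{DS} deduce observability from smoothing properties alone, by means of uncertainty principles with error term. They work with contraction semigroups on $L^2(\RR^d)$ that obey the Gelfand-Shilov estimates
\begin{equation}\label{eq:GS}
	\norm{(1+\abs{x}^2)^{n/2}\partial^\beta\cT(t)g}_{L^2(\RR^d)}
	\leq\frac{C^{1+n+\abs{\beta}}}{t^{r_1+r_2(n+\abs{\beta})}}(n!)^\nu(\abs{\beta}!)^\mu\norm{g}_{L^2(\RR^d)}
\end{equation}
for small $t$, all $n$, and all $\beta$. Their sensor sets have infinite measure. Sets of decaying density are considered in \cite[Theorem~2.5]{DS}, but the resulting uncertainty principle is too weak for the passage to observability used there, see \cite[Remark~2.6]{DS}. This leads to the question which smoothing property is responsible for observability from a set of finite measure. We answer it with a necessary and sufficient condition for a large class of semigroups.

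Let $X$ be a non-atomic $\sigma$-finite measure space. We write $\abs{E}$ for the measure of $E\subset X$ and $\mathrm{d}x$ for integration. We assume that there are $M\geq1$ and measurable kernels $k_t$ such that for all $t>0$, all $g\in L^2(X)\cap L^\infty(X)$, and almost all $x$,
\begin{equation}\label{eq:kernel}
\begin{gathered}
	(\cT(t)g)(x)=\int_Xk_t(x,y)g(y)\dd y,\\
	\int_X\abs{k_t(x,y)}\dd y\leq M,\qquad\norm{\cT(t)}_{L^2\to L^2}\leq M.
\end{gathered}
\end{equation}
Bounds for $t\leq1$ suffice, since $\cT(t)$ may be replaced by $\e^{-ct}\cT(t)$. Set
\[
	N(t)=\sup\bigl\{\norm{\cT(t)g}_{L^2(X)}\colon g\in L^2(X),\ \abs{g}\leq1\bigr\},
	\quad
	T_*=\inf\{t>0\colon N(t)<\infty\}.
\]
Thus $N(t)$ is the norm of $\cT(t)$ from $L^\infty$ to $L^2$. It is finite for all $t>T_*$, and $T_*=\infty$ is allowed.

\begin{theorem}\label{thm:main}
Suppose that the strongly continuous semigroup $(\cT(t))_{t\geq0}$ satisfies \eqref{eq:kernel}. Then, with a universal constant $c$, we have for all $m>0$ and $0<t<T$
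\begin{equation}\label{eq:cost}
	\frac{N(T)^2}{M^2Tm}
	\leq\inf_{\abs{\omega}\leq m}C_T(\omega)
	\leq\frac{cM^4}{T-t}\Bigl(M^2+\frac{N(t)^2}{m}\Bigr).
\end{equation}
Every set of finite measure has $T(\omega)\geq T_*$, and for every $m>0$ there is a set with $\abs{\omega}\leq m$ and $T(\omega)=T_*$. In particular, some set of finite measure observes the semigroup in every positive time if and only if $N(t)<\infty$ for all $t>0$.
\end{theorem}

The theorem requires no regularity of the kernels. If $\abs{X}<\infty$, then $T_*=0$, so every semigroup with \eqref{eq:kernel} is observable in every time from a set of arbitrarily small measure. This includes divergence form operators with bounded measurable coefficients, for which unique continuation may fail, and all their fractional powers. In this generality the sensor set may have to be dense. For instance, the half-heat equation on the circle satisfies \eqref{eq:kernel} and is not observable from the complement of an arc \cite{Koenig}. Dense sensor sets for weakly dissipative equations are studied in \cite{AlphonseK}. We do not decide what happens at $T=T_*$ when $N(T_*)<\infty$.

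If the operators $\cT(t)$ are selfadjoint and the kernels are nonnegative, then $N(t)^2=\iint k_{2t}$ is the \emph{heat content} at time $2t$. Under off-diagonal decay, the criterion depends only on the spectrum.

\begin{corollary}\label{cor:trace}
Let $X\subset\RR^d$ be open and carry the Lebesgue measure. In addition to \eqref{eq:kernel}, suppose that $\abs{k_t(x,y)}\leq C(t)(1+\abs{x-y})^{-2d-1}$ for every $t>0$.
\begin{enumerate}[(a)]
\item Some set of finite measure observes the semigroup in every positive time if and only if $\cT(t)$ is of trace class for all $t>0$.
\item If $\cT(t)=\e^{-tH}$ with a selfadjoint operator $H$, then
\[
	\min_{\abs{\omega}<\infty}T(\omega)=T_*=\inf\{T>0\colon\tr\e^{-2TH}<\infty\}.
\]
That is, $T_*=\frac12\limsup_{n\to\infty}(\log n)/\lambda_n$ if $H$ has compact resolvent and eigenvalues $\lambda_1\leq\lambda_2\leq\dots$, and $T_*=\infty$ otherwise.
\end{enumerate}
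\end{corollary}

By the Gaussian upper bounds \cite{Davies}, this applies to the Dirichlet realization of $-\Div A\nabla+V$ on an arbitrary open set, where $A$ is real, symmetric, bounded, measurable, and uniformly elliptic, and $0\leq V\in L^1_{\mathrm{loc}}$. For the Dirichlet Laplacian, the relation between finite heat content and finite heat trace goes back to van den Berg and Davies \cite{BergD}. The trace is not the right criterion in the generality of Theorem~\ref{thm:main}, see Remark~\ref{rem:examples}.

For Schr\"odinger operators we can describe the sensor sets explicitly. Let $H=-\Delta+V$ in $L^2(\RR^d)$ with $0\leq V\in L^\infty_{\mathrm{loc}}(\RR^d)$, and let $\fh$ be its form. No growth or regularity of $V$ is assumed. We fix $R\geq1$ and a \emph{density} $\gamma\colon\RR^d\to(0,1]$ with
\begin{equation}\label{eq:loglip}
	\abs{\log\gamma(x)-\log\gamma(x')}\leq R\abs{x-x'},\quad x,x'\in\RR^d.
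\end{equation}
For $k\in\ZZ^d$ let $Q_k=k+(-1/2,1/2)^d$. We write $sQ$ for the concentric dilation of a cube $Q$ by the factor $s$.

\begin{theorem}\label{thm:explicit}
Let $H$ and $\gamma$ be as above, let $\kappa\in[1,2)$, and let $n_k\in\NN$ satisfy
\begin{equation}\label{eq:scale}
	\norm{V}_{L^\infty(4Q_k)}\leq Rn_k^2
	\quad\text{and}\quad
	\log\frac1{\gamma(k)}\leq Rn_k^\kappa,\quad k\in\ZZ^d.
\end{equation}
Denote by $\cQ_k$ the partition of $Q_k$ into cubes of side $1/n_k$. Then, for every measurable set $\omega\subset\RR^d$ with
\begin{equation}\label{eq:sensor}
	\abs{\omega\cap Q}\geq\gamma(k)\abs{Q}\quad\text{for all}\quad Q\in\cQ_k,\ k\in\ZZ^d,
\end{equation}
we have for all $T\in(0,1]$ and $g\in L^2(\RR^d)$
\begin{equation}\label{eq:weighted-obs}
	\int_{\RR^d}\gamma\,\abs{\e^{-TH}g}^2\dd x
	\leq\exp\bigl(KT^{-\kappa/(2-\kappa)}\bigr)\int_0^T\norm{\e^{-tH}g}_{L^2(\omega)}^2\dd t,
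\end{equation}
where $K$ depends only on $d$, $R$, and $\kappa$.
\end{theorem}

The weight in \eqref{eq:weighted-obs} is the density itself, and not a power of it. This allows us to compute minimal times exactly. Let $T_\gamma\in[0,\infty]$ be the relative form bound of $\frac12\log(1/\gamma)$ with respect to $H$, that is, the infimum of all $T>0$ for which there is $C$ with
\begin{equation}\label{eq:formbound}
	\frac12\int_{\RR^d}\log(1/\gamma)\,\abs{f}^2\dd x\leq T\,\fh[f]+C\norm{f}_{L^2(\RR^d)}^2,\quad f\in\mathcal D(\fh).
\end{equation}

\begin{corollary}\label{cor:time}
Consider the semigroup $(\e^{-tH})_{t\geq0}$ with $H$ and $\gamma$ as above.
\begin{enumerate}[(a)]
\item If $\abs{\omega\cap Q_k}\leq R\gamma(k)$ for all $k$, then $T(\omega)\geq T_\gamma$. If $\omega$ is as in Theorem~\ref{thm:explicit}, then $T(\omega)\leq T_\gamma$. In particular, $T(\omega)=T_\gamma$ if \eqref{eq:scale} holds and there is equality in \eqref{eq:sensor}.
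\item For every $m>0$ there is a locally finite union $\omega$ of cubes with $\abs{\omega}\leq m$ and $T(\omega)=\inf\{T>0\colon\tr\e^{-2TH}<\infty\}$.
\end{enumerate}
\end{corollary}

As an example, let $V(x)=\alpha\log(1+\abs{x})$ and $\gamma(x)=(1+\abs{x})^{-\beta}$ with $\alpha,\beta>0$, and take $n_k=\lceil\log(2+\abs{k})\rceil$. Every set with equality in \eqref{eq:sensor} has minimal time $\beta/(2\alpha)$, and it has finite measure if and only if $\beta>d$. The best minimal time among all sets of finite measure is $T_*=d/(2\alpha)$. So logarithmic growth of the potential is the threshold for observability from such sets. Further examples are given in Remark~\ref{rem:examples}.

For bounded $V$ and constant $\gamma$, Theorem~\ref{thm:explicit} recovers observability from thick sets, which is due to Le Balc'h and Martin \cite{LBM}. The restriction $\kappa<2$ cannot be removed, see Remark~\ref{rem:kappa}. Our sets are distributed on the scale $1/n_k$, which shrinks where $V$ is large or $\gamma$ is small. The theorem therefore does not contain the results on a fixed scale in \cite{DSV1,DSV3,ZZ,Wang,AS}.

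Semigroups satisfying \eqref{eq:GS} are not assumed to be bounded on $L^\infty$, so we treat them separately. One derivative and one power of $\abs{x}$ turn out to be enough.

\begin{theorem}\label{thm:GS}
For every $m>0$ there is an open set $\omega\subset\RR^d$ with $\abs{\omega}\leq m$ and the following property. If a strongly continuous semigroup on $L^2(\RR^d)$ satisfies
\begin{equation}\label{eq:weak-smoothing}
	\norm{\abs{x}\cT(t)g}_{L^2(\RR^d)}+\norm{\nabla\cT(t)g}_{L^2(\RR^d)}\leq\exp(Ct^{-p})\norm{g}_{L^2(\RR^d)}
\end{equation}
for some $C,p>0$ and all $t\in(0,1]$ and $g \in L^2(\RR^d)$, then there is $K>0$ such that $C_T(\omega)\leq\exp(KT^{-p})$ for all $T\in(0,1]$.
\end{theorem}

This covers \eqref{eq:GS} for all $\mu$ and $\nu$, and it covers the operators $((-\Delta)^l+\abs{x}^{2k})^\theta$ for all $k,l\in\NN$ and all $\theta>0$. Unlike the sets in \cite[Theorem~2.5]{DS}, the set that we construct is dense.

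Our proofs use uncertainty principles with error term, as do those in \cite{Martin1,DS}. The main change is that the error is measured in a weighted norm, with an integrable weight whenever the sensor set is to have finite measure. For Theorem~\ref{thm:main}, the error can then be observed from a further small set at an earlier time, and this step can be repeated. A first integrable weight is supplied by Maurey's factorization theorem \cite{Maurey}. The comparison of weights with sets is familiar from homogenization \cite{NTTV} and optimal design \cite{PTZ}, and the iteration of weights resembles that of Rubio de Francia \cite{RdF}. Theorem~\ref{thm:explicit} combines Kovrijkine's good and bad cubes \cite{Kovrijkine} with the Remez inequality of Logunov and Malinnikova \cite{LM}. Both this theorem and Theorem~\ref{thm:GS} use Miller's telescoping argument \cite{Miller10}.

Throughout, $\norm{f}$ is the $L^2$-norm on the whole space, $\norm{f}_E$ is the $L^2$-norm on a set $E$, and $\norm{f}_a^2=\int a\abs{f}^2$ for a function $a\geq0$. We write $u(t)=\cT(t)g$.

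\section{Proof of Theorem~\ref{thm:main}}

By a \emph{weight} we mean in this section an integrable function $a\colon X\to[0,1]$. We first show that an observation with a weight $a$ can be replaced by an observation on a set of measure at most $3\norm{a}_{L^1}$, see Lemmas~\ref{lem:UP} and~\ref{lem:iteration}. We then show in Lemma~\ref{lem:factor} that $N(t)<\infty$ provides a suitable weight.

\subsection{An uncertainty principle with weighted error term}

\begin{lemma}\label{lem:UP}
Let $S=\cT(t)$ for some $t>0$, and let $a$ be a weight. Then there are a set $\omega$ with $\abs{\omega}\leq\frac32\norm{a}_{L^1}$ and a weight $a'$ with $\norm{a'}_{L^1}\leq\frac12\norm{a}_{L^1}$ such that
\begin{equation}\label{eq:UP}
	\norm{Sg}_a^2\leq2\norm{Sg}_\omega^2+16M^2\norm{g}_\omega^2+\frac12\norm{g}_{a'}^2,\quad g\in L^2(X).
\end{equation}
\end{lemma}

\begin{proof}
Write $k=k_t$. For every set $E$ of finite measure, $k$ belongs to $L^1(E\times X)=L^1(E;L^1(X))$. Hence the map $x\mapsto k(x,\cdot)\in L^1(X)$ is measurable and, after removing a null set, has separable range. Covering the range by countably many balls of radius $1/8$, we obtain a countable measurable partition $(E_i)$ of $X$, up to a null set, with
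\begin{equation}\label{eq:cells}
	\int_X\abs{k(x,y)-k(x',y)}\dd y\leq\frac14\quad\text{for all}\quad x,x'\in E_i.
\end{equation}
We discard the cells on which $a$ vanishes almost everywhere. Since $a\leq1$ and $X$ is non-atomic, each remaining cell contains a set $\omega_i$ with $\abs{\omega_i}=\int_{E_i}a$. Put $\omega'=\bigcup_i\omega_i$, so that $\abs{\omega'}=\norm{a}_{L^1}$. The measure
\[
	\mathrm{d}\pi(x,x')=\sum_i\frac{1}{\abs{\omega_i}}\,\one_{E_i}(x)a(x)\,\one_{\omega_i}(x')\dd x\dd x'
\]
on $X\times X$ has the marginals $a(x)\dd x$ and $\one_{\omega'}(x')\dd x'$. Therefore, with $(Dg)(x,x')=(Sg)(x)-(Sg)(x')$, we have
\begin{equation}\label{eq:D}
	\norm{Sg}_a^2\leq2\norm{Sg}_{\omega'}^2+2\norm{Dg}_{L^2(\pi)}^2
	\quad\text{and}\quad
	\norm{Dg}_{L^2(\pi)}\leq2M\norm{g}.
\end{equation}

By density it suffices to prove \eqref{eq:UP} for bounded $g \in L^2(X)$. For such functions, \eqref{eq:cells} and the Cauchy-Schwarz inequality give
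\begin{equation}\label{eq:b}
	\norm{Dg}_{L^2(\pi)}^2\leq\norm{g}_b^2,
	\qquad
	b(y)=\frac14\int_{X\times X}\abs{k(x,y)-k(x',y)}\dd\pi(x,x').
\end{equation}
Using \eqref{eq:cells} once more, we find $\norm{b}_{L^1}\leq\norm{a}_{L^1}/16$. Let $B=\{b>1/8\}$ and $a'=8b\one_{X\setminus B}$. Then $a'$ is a weight, and both $\abs{B}$ and $\norm{a'}_{L^1}$ are at most $\frac12\norm{a}_{L^1}$. We apply the second bound in \eqref{eq:D} to $\one_Bg$ and the bound \eqref{eq:b} to $\one_{X\setminus B}g$. This yields
\[
	2\norm{Dg}_{L^2(\pi)}^2\leq16M^2\norm{g}_B^2+\frac12\norm{g}_{a'}^2,
\]
and \eqref{eq:UP} follows with $\omega=\omega'\cup B$.
\end{proof}

The error term in \eqref{eq:UP} has the same form as the left-hand side, so it can be removed by iteration.

\begin{lemma}\label{lem:iteration}
For every weight $a$ and every $\tau>0$ there is a set $\omega$ with $\abs{\omega}\leq3\norm{a}_{L^1}$ such that
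\[
	\int_\tau^{2\tau}\norm{u(s)}_a^2\dd s\leq36M^2\int_0^{2\tau}\norm{u(s)}_\omega^2\dd s,\quad g\in L^2(X).
\]
\end{lemma}

\begin{proof}
Put $\sigma_j=(1-2^{-j})\tau$ for $j\in\NN_0$, and let $a_0=a$. Given $a_j$, Lemma~\ref{lem:UP} with $S=\cT(\sigma_{j+1}-\sigma_j)$ provides a set $\omega_j$ and a weight $a_{j+1}$. We have $\norm{a_j}_{L^1}\leq2^{-j}\norm{a}_{L^1}$, so $\omega=\bigcup_j\omega_j$ has measure at most $3\norm{a}_{L^1}$. For $s\geq\tau$, we apply \eqref{eq:UP} to $u(s-\sigma_{j+1})$ and get
\[
	\norm{u(s-\sigma_j)}_{a_j}^2
	\leq2\norm{u(s-\sigma_j)}_\omega^2+16M^2\norm{u(s-\sigma_{j+1})}_\omega^2+\frac12\norm{u(s-\sigma_{j+1})}_{a_{j+1}}^2.
\]
Multiply by $2^{-j}$ and sum over $j$. Since $2^{-j}\norm{u(s-\sigma_j)}_{a_j}^2\leq2^{-j}M^2\norm{g}^2\to0$, we arrive at
\[
	\norm{u(s)}_a^2\leq\sum_{j=0}^\infty2^{-j}\bigl(2\norm{u(s-\sigma_j)}_\omega^2+16M^2\norm{u(s-\sigma_{j+1})}_\omega^2\bigr).
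\]
Integrating over $s\in(\tau,2\tau)$ proves the claim, because $4+32M^2\leq36M^2$.
\end{proof}

\subsection{The integrable weight}

We use the following case of Maurey's factorization theorem \cite{Maurey}, see also \cite[Section~7.1]{AlbiacK}. Let $U$ be a bounded operator from a Banach space to $L^1(X)$ such that
\begin{equation}\label{eq:maurey}
	\norm[\Big]{\Bigl(\sum_j\abs{Uh_j}^2\Bigr)^{1/2}}_{L^1}\leq C\Bigl(\sum_j\norm{h_j}^2\Bigr)^{1/2}
\end{equation}
for all finite families $(h_j)$. Then there is $w\geq0$ with $\int_Xw=1$ such that, for every $h$, the function $Uh$ vanishes almost everywhere on $\{w=0\}$ and $\int_{\{w>0\}}\abs{Uh}^2/w\leq C^2\norm{h}^2$.

\begin{lemma}\label{lem:factor}
If $N(t)<\infty$, then there is a function $a$ with $0\leq a\leq2M^2$ and $\norm{a}_{L^1}\leq6N(t)^2$ such that $\norm{\cT(t)f}\leq\norm{f}_a$ for all $f\in L^2(X)$.
\end{lemma}

\begin{proof}
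By duality, $U=\cT(t)^*$ maps $L^2(X)$ to $L^1(X)$ with norm at most $N(t)$. With independent random signs $\eps_j$, Khintchine's inequality bounds the left-hand side of \eqref{eq:maurey} by
\[
	\sqrt3\,\mathbb E\norm[\Big]{\sum_j\eps_jUh_j}_{L^1}
	\leq\sqrt3N(t)\,\mathbb E\norm[\Big]{\sum_j\eps_jh_j}
	\leq\sqrt3N(t)\Bigl(\sum_j\norm{h_j}^2\Bigr)^{1/2}.
\]
With $w$ as above and $b=3N(t)^2w$, we obtain $\abs{\langle\cT(t)f,h\rangle}=\abs{\langle f,Uh\rangle}\leq\norm{f}_b\norm{h}$, that is, $\norm{\cT(t)f}\leq\norm{f}_b$. We use this for the part of $f$ on $\{b\leq M^2\}$, and $\norm{\cT(t)}\leq M$ for the rest. The claim follows with $a=2\min\{b,M^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g\in L^2(X)$ and $\abs{g}\leq1$, then $\abs{u(s)}\leq M$ by \eqref{eq:kernel}. Hence \eqref{eq:obs} implies $N(T)^2\leq CM^2T\abs{\omega}$. This proves the lower bound in \eqref{eq:cost}, and it shows that $T(\omega)\geq T_*$ whenever $\abs{\omega}<\infty$.

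For the upper bound, suppose that $N(t)<\infty$, and take $a$ from Lemma~\ref{lem:factor}. Put
\[
	A=2M^2+\frac{18N(t)^2}{m}\quad\text{and}\quad\tau=\frac{T-t}2.
\]
Then $a/A$ is a weight, and Lemma~\ref{lem:iteration} applied to it gives a set with $\abs{\omega}\leq m$. For $s\in(\tau,2\tau)$ we have $\norm{u(T)}\leq M\norm{\cT(t)u(s)}\leq M\norm{u(s)}_a$. Averaging the squares over $s$, we conclude that
\[
	\norm{u(T)}^2\leq\frac{36M^4A}{\tau}\int_0^{2\tau}\norm{u(s)}_\omega^2\dd s.
\]
This proves \eqref{eq:cost}.

Finally, let $T_*<\infty$. For each $n\in\NN$, the upper bound provides a set $\omega_n$ with $\abs{\omega_n}\leq2^{-n}m$ that observes the semigroup in time $T_*+1/n$. The union of these sets has measure at most $m$ and minimal time $T_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
Suppose first that $N(t)<\infty$, and take $a$ from Lemma~\ref{lem:factor}. For every $s>0$, the Hilbert-Schmidt norm satisfies
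\begin{equation}\label{eq:HS}
	\norm{\cT(t+s)}_{\mathrm{HS}}^2\leq\norm{a^{1/2}\cT(s)}_{\mathrm{HS}}^2
	=\int_Xa(x)\int_X\abs{k_s(x,y)}^2\dd y\dd x<\infty.
\end{equation}

In the other direction, we claim that
\begin{equation}\label{eq:schatten}
	\cT(s)\in\mathfrak S_{2(n-d)}\ \text{for some integer}\ n>d
	\quad\Longrightarrow\quad N(ns)<\infty,
\end{equation}
where $\mathfrak S_p$ is the Schatten class. Fix a coordinate $j$. For $0\leq l\leq d$, the kernel $(x_j-y_j)^lk_s(x,y)$ defines a bounded operator by Schur's test. Express $k_{ns}$ as the $n$-fold composition of $k_s$, write $x_j-y_j$ as the sum of the $n$ increments, and expand its $d$-th power. This shows that the operator with kernel $(x_j-y_j)^dk_{ns}(x,y)$ is a finite sum of products of $n$ bounded operators, at least $n-d$ of which equal $\cT(s)$. By H\"older's inequality for Schatten classes it is a Hilbert-Schmidt operator, and so is $\cT(ns)$. Consequently,
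\[
	N(ns)^2\leq\int_X\Bigl(\int_X\abs{k_{ns}(x,y)}\dd y\Bigr)^2\dd x
	\leq C\iint(1+\abs{x-y})^{2d}\abs{k_{ns}(x,y)}^2\dd y\dd x<\infty.
\]

By \eqref{eq:HS} and by \eqref{eq:schatten} with $n=d+1$, we have $T_*=0$ if and only if all $\cT(t)$, $t>0$, are Hilbert-Schmidt operators. By the semigroup law, this means that they are all of trace class, which proves (a).

In the situation of (b), \eqref{eq:HS} gives $\tr\e^{-2TH}<\infty$ for $T>T_*$. Conversely, let $\tr\e^{-2T_0H}<\infty$ and $T>T_0$. Choose $n$ so large that $s=T/n$ satisfies $(n-d)s\geq T_0$. Then $\e^{-sH}\in\mathfrak S_{2(n-d)}$, and \eqref{eq:schatten} yields $N(T)<\infty$. The expression in terms of eigenvalues is the usual formula for the abscissa of convergence of a Dirichlet series.
\end{proof}

\section{Proof of Theorem~\ref{thm:explicit}}

In this section $u(z)=\e^{-zH}g$ for $\RE z>0$, and $C$ denotes constants that depend only on $d$, $R$, and $\kappa$, unless stated otherwise. We may assume that $g$ is real-valued. After passing to a subset of $\omega$, we may also assume that equality holds in \eqref{eq:sensor}. Then the weighted bounds of Lemma~\ref{lem:weighted} are available.

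The plan is as follows. We extend $u(t)$ to a solution $F$ of an elliptic equation in $\RR^{d+1}$, in the manner of \cite{LO,JL}. Local estimates for $F$ are summed against a weight that decays exponentially in the additional variable, see Lemmas~\ref{lem:local} and~\ref{lem:strip}. The values of $F$ above $\omega$ are determined by the time derivatives of $u$ on $\omega$, and so they can be controlled through analyticity in time.

\subsection{The local estimate}

We need the following Remez inequality \cite[inequality~(4) and Remark~4.3]{LM}. Let $P$ be a unit cube, and let $G\neq0$ be a real solution of $\Div(A\nabla G)=0$ in $3P$, where $A$ is symmetric, uniformly elliptic, and Lipschitz continuous. Then, for every $E\subset P$ of positive measure,
\begin{equation}\label{eq:remez}
	\sup_P\abs{G}\leq\Bigl(\frac{C}{\abs{E}}\Bigr)^{C(1+\mathcal N)}\sup_E\abs{G},
	\qquad
	\mathcal N=\log\frac{\sup_{2P}\abs{G}}{\sup_P\abs{G}},
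\end{equation}
where $C$ depends only on the dimension and on the ellipticity and Lipschitz constants.

\begin{lemma}\label{lem:local}
Let $P\subset\RR^{d+1}$ be a cube of side $\ell$, and let $F\in H^1(4P)$ be a real solution of $\Delta F=VF$ in $4P$, where $0\leq V\leq R\ell^{-2}$. Let $E\subset P$ satisfy $\abs{E}\geq\sigma\abs{P}$ with $\sigma\in(0,1]$. Then, for all $L\geq1$ and $\eta>0$,
\begin{align}
	\norm{F}_P^2&\leq(\e/\sigma)^{CL}\norm{F}_E^2+\e^{-L}\norm{F}_{4P}^2,\label{eq:local-coarse}\\
	\norm{F}_P^2&\leq\frac2\sigma\norm{F}_E^2+\eta\norm{F}_{4P}^2+C_\eta\ell^2\norm{\nabla F}_P^2,\label{eq:local-fine}
\end{align}
where $C_\eta$ depends only on $d$, $R$, and $\eta$.
\end{lemma}

\begin{proof}
By scaling and translation we may assume that $P=(-1/2,1/2)^{d+1}$. Interior elliptic estimates give
\begin{equation}\label{eq:interior}
	\norm{F}_{L^\infty(2P)}+\norm{\nabla F}_{L^\infty(2P)}\leq C\norm{F}_{4P}.
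\end{equation}

Call $P$ \emph{bad} if $\norm{F}_P^2\leq\e^{-L}\norm{F}_{4P}^2$, and \emph{good} otherwise. Since \eqref{eq:local-coarse} is trivial for a bad cube, let $P$ be good. We remove the potential with a positive multiplier, as in \cite{LBM}. Let $\phi$ solve $\Delta\phi=V\phi$ in $4P$ with the boundary values of $\e^{\sqrt Rz_1}$. The latter function is a subsolution, and positive constants are supersolutions, so $\e^{-2\sqrt R}\leq\phi\leq\e^{2\sqrt R}$. Interior estimates give $\abs{\nabla\phi}\leq C$ on $3P$. The function $G=F/\phi$ solves $\Div(\phi^2\nabla G)=0$. Since $P$ is good, \eqref{eq:interior} implies
\[
	\sup_{2P}\abs{G}\leq C\e^{L/2}\norm{F}_P\leq C\e^{L/2}\sup_P\abs{G},
\]
so that $\mathcal N\leq CL$. By Chebyshev's inequality, the set of all $z\in E$ with $\abs{F(z)}^2\leq2\norm{F}_E^2/\abs{E}$ has measure at least $\sigma/2$. Applying \eqref{eq:remez} to this set proves \eqref{eq:local-coarse}.

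For \eqref{eq:local-fine}, we start from
\[
	\norm{F}_P^2\leq\sup_P\abs{F}^2\leq\frac{2}{\abs{E}}\norm{F}_E^2+2(\osc_PF)^2.
\]
Let $r\in(0,1)$. Compare $F(z)$ with the mean of $F$ over a subcube of $P$ of side $r$ that contains $z$, and compare this mean with the mean over $P$. The Poincar\'e inequality on $P$ then gives
\[
	\osc_PF\leq Cr\norm{\nabla F}_{L^\infty(P)}+Cr^{-(d+1)/2}\norm{\nabla F}_P.
\]
In view of \eqref{eq:interior}, it remains to choose $r$ small depending on $\eta$.
\end{proof}

\subsection{Fine and coarse cubes}

Fix $t>0$ and define
\[
	F(y)=\cosh(y\sqrt H)u(t),\quad y\in\RR.
\]
This is a smooth function of $y$ with values in the domain of $H$, and $\partial_y^2F=HF$. As a function of $(x,y)\in\RR^{d+1}$, it is thus a real weak solution of $\Delta F=VF$.

Using \eqref{eq:local-coarse} on all cubes would cost a large power of $1/\gamma(k)$. This is the source of the loss described in \cite[Remark~2.6]{DS}. We avoid it by using \eqref{eq:local-fine} on the cubes that are small compared with an effective wavelength $1/\Lambda$.

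\begin{lemma}\label{lem:strip}
For all $\Lambda\geq1$ and $Y\in\NN$ we have
\[
	\norm{u(t)}_\gamma^2\leq\e^{C\Lambda^\kappa}\int_{-Y}^Y\norm{F(y)}_\omega^2\dd y+C\Lambda\e^{-\Lambda Y}\int_{-Y-2}^{Y+2}\norm{F(y)}_\gamma^2\dd y.
\]
\end{lemma}

\begin{proof}
Let $S=\RR^d\times(-Y,Y)$ and $S'=\RR^d\times(-Y-2,Y+2)$, and put
\[
	W(x,y)=\gamma(x)\e^{-\Lambda\abs{y}},\qquad I=\int_{S'}W\abs{F}^2<\infty.
\]
Let $\chi=\chi(y)\in[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-Y,Y]$, and supported in $[-Y-2,Y+2]$. We test the equation with $\chi^2WF$. Since $V\geq0$ and $\abs{\nabla(\chi^2W)}\leq(2+R+\Lambda)\chi W$, we obtain
\begin{equation}\label{eq:cacc}
	\int_SW\abs{\nabla F}^2\leq C\Lambda^2I.
\end{equation}

Partition $S$ into cubes $P=Q\times J$, where $Q\in\cQ_k$ and $J$ is an interval of length $\ell=1/n_k$. We have $4P\subset4Q_k\times(-Y-2,Y+2)$. A point of $\RR^d$ lies in at most $4^d$ of the cubes $4Q_k$. For fixed $k$, the cubes $4P$ have overlap at most $4^{d+1}$. So the total overlap is at most $4^{2d+1}$. By \eqref{eq:scale} and \eqref{eq:sensor}, Lemma~\ref{lem:local} applies to $P$ with $E=(\omega\cap Q)\times J$ and $\sigma=\gamma(k)$. Moreover, \eqref{eq:loglip} gives
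\[
	\sup_PW\leq C\gamma(k)\quad\text{and}\quad\sup_{4P}W\leq C\e^{4\Lambda\ell}\inf_{4P}W.
\]

With $\delta\in(0,1]$ to be chosen, call $P$ \emph{fine} if $\Lambda\ell\leq\delta$, and \emph{coarse} otherwise. For a fine cube, we multiply \eqref{eq:local-fine} by $\sup_PW$ and find
\[
	\int_PW\abs{F}^2\leq C\norm{F}_E^2+C\eta\int_{4P}W\abs{F}^2+CC_\eta\frac{\delta^2}{\Lambda^2}\int_PW\abs{\nabla F}^2.
\]
By \eqref{eq:cacc}, we can fix first $\eta$ and then $\delta$, depending only on $d$ and $R$, such that the last two terms, summed over all fine cubes, contribute at most $I/4$.

For a coarse cube, we use \eqref{eq:local-coarse} with $L=4\Lambda\ell+L_0$. Since $W\leq1$, this gives
\[
	\int_PW\abs{F}^2\leq(\e/\gamma(k))^{CL}\norm{F}_E^2+C\e^{-L_0}\int_{4P}W\abs{F}^2.
\]
We fix $L_0\geq1$ such that the last term, summed over all coarse cubes, contributes at most $I/4$. From \eqref{eq:scale} and $\ell>\delta/\Lambda$ we infer that
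\[
	L\log\frac{\e}{\gamma(k)}\leq\Bigl(4+\frac{L_0}\delta\Bigr)\Lambda\ell\,(1+R)\ell^{-\kappa}\leq C\Lambda^\kappa.
\]

Summing over all cubes and adding the integral over $S'\setminus S$, we arrive at
\begin{equation}\label{eq:I}
	I\leq\e^{C\Lambda^\kappa}\int_{-Y}^Y\norm{F(y)}_\omega^2\dd y+\frac I2+\e^{-\Lambda Y}\int_{-Y-2}^{Y+2}\norm{F(y)}_\gamma^2\dd y.
\end{equation}
Finally, the fundamental theorem of calculus and \eqref{eq:cacc} show that
\[
	\norm{F(0)}_\gamma^2\leq2\Lambda\int_0^{1/\Lambda}\norm{F(y)}_\gamma^2\dd y+\frac2\Lambda\int_0^{1/\Lambda}\norm{\partial_yF(y)}_\gamma^2\dd y\leq C\Lambda I.
\]
Since $F(0)=u(t)$, the claim follows from \eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $\tau\in(0,1]$ and $\norm{g}_\gamma=1$, and put
\[
	t=\frac\tau2,\qquad r=\frac\tau8,\qquad\cO=\int_0^\tau\norm{u(s)}_\omega^2\dd s.
\]
If $\abs{z-t}\leq2r$, then both $z$ and $z-r$ lie in the sector $\{\abs{\IM\zeta}\leq\RE\zeta\leq1\}$. Writing $u(z)=\e^{-rH}u(z-r)$, we get from Lemma~\ref{lem:weighted} that
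\[
	\norm{u(z)}_\gamma^2\leq C\quad\text{and}\quad\norm{u(z)}_\omega^2\leq C\tau^{-d/2}
	\quad\text{for}\quad\abs{z-t}\leq2r.
\]
Lemma~\ref{lem:two-constants}, applied to $\zeta\mapsto\one_\omega u(t+r\zeta)$, therefore yields
\[
	\sup_{\abs{z-t}\leq r}\norm{u(z)}_\omega^2\leq C\tau^{-d-1}\cO^\theta
\]
with a universal $\theta\in(0,1)$. By the spectral theorem,
\[
	F(y)=\sum_{n=0}^\infty\frac{(-1)^ny^{2n}}{(2n)!}\,u^{(n)}(t).
\]
We apply Cauchy's estimates on the circle $\abs{z-t}=r$ and use $n!/(2n)!\leq1/n!$. This gives
\begin{equation}\label{eq:F-bounds}
	\norm{F(y)}_\gamma^2\leq C\e^{2y^2/r}
	\quad\text{and}\quad
	\norm{F(y)}_\omega^2\leq C\tau^{-d-1}\e^{2y^2/r}\cO^\theta.
\end{equation}

Now choose $Y=\lceil3\Lambda^{\kappa-1}\rceil$ in Lemma~\ref{lem:strip}, so that $\Lambda Y\geq3\Lambda^\kappa$ and $Y+2\leq6\Lambda^{\kappa-1}$. Together with \eqref{eq:F-bounds} and $\norm{u(\tau)}_\gamma\leq C\norm{u(t)}_\gamma$, we obtain
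\[
	\norm{u(\tau)}_\gamma^2\leq\exp\Bigl(\frac{C_1\Lambda^{2\kappa-2}}{\tau}\Bigr)\bigl(\e^{C\Lambda^\kappa}\cO^\theta+\Lambda\e^{-3\Lambda^\kappa}\bigr)
\]
with some $C_1=C_1(d,R,\kappa)\geq1$. Let $p=\kappa/(2-\kappa)$. If $\Lambda^\kappa\geq(C_1/\tau)^p$, then the first factor is at most $\e^{\Lambda^\kappa}$. Writing $\eps^2=\e^{-\Lambda^\kappa}$ and using $x^\theta\leq1+x$, we get
\[
	\norm{u(\tau)}_\gamma^2\leq\eps^{-C}\cO^\theta+\eps^2\leq\eps^{-(C+2)/\theta}\cO+2\eps^2.
\]
By homogeneity, there is hence $A=A(d,R,\kappa)\geq1$ such that, for every $g$,
\[
	\norm{u(\tau)}_\gamma^2\leq\eps^{-A}\int_0^\tau\norm{u(s)}_\omega^2\dd s+\eps\norm{g}_\gamma^2
	\quad\text{whenever}\quad0<\eps\leq\exp(-A\tau^{-p}).
\]
We may replace $g$ by $u(s)$ here. Lemma~\ref{lem:telescoping} with $E(s)=\norm{u(s)}_\gamma^2$ then proves \eqref{eq:weighted-obs}.
\end{proof}

\begin{remark}\label{rem:kappa}
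For $\kappa=2$ and $T<\pi^{-2}$, the weighted norm in \eqref{eq:weighted-obs} cannot be observed with a constant depending only on $d$, $R$, and $T$. Indeed, let $V=0$, $n_k=n$, $\gamma=\e^{-n^2}$, and $\omega=\{x\colon\dist(x_1,\ZZ/n)<\gamma/(2n)\}$. Then \eqref{eq:scale} and \eqref{eq:sensor} hold with $R=1$. Consider the solution $\e^{-\pi^2n^2t}\sin(\pi nx_1)$. Per unit volume, the left-hand side of \eqref{eq:weighted-obs} equals $\frac12\gamma\e^{-2\pi^2n^2T}$, while the integral on the right is at most $\pi^2T\gamma^3/4$. The quotient tends to infinity with $n$. Cutting off the initial value at a large distance gives examples in $L^2(\RR^d)$.
\end{remark}

\subsection{The minimal time}

The next lemma is a variant of the classical link between hypercontractivity and form bounds, cf.~\cite[Chapter~2]{Davies}. From here on, constants may depend on all the data.

\begin{lemma}\label{lem:form}
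Let $T>0$. Then \eqref{eq:formbound} holds for some $C$ if and only if there is $C'>0$ with
\begin{equation}\label{eq:gain}
	\norm{\e^{-TH}g}^2\leq C'\norm{g}_\gamma^2,\quad g\in L^2(\RR^d).
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:gain} says that $\e^{-2TH}\leq C'\gamma$ as operators. Since the logarithm is operator monotone, we obtain for $f\in\mathcal D(\fh)$ and $\eps>0$
\[
	-2T\fh[f]\leq\langle\log(\e^{-2TH}+\eps)f,f\rangle\leq\int\log(C'\gamma+\eps)\abs{f}^2\dd x.
\]
Letting $\eps\to0$ gives \eqref{eq:formbound} by monotone convergence.

Conversely, assume \eqref{eq:formbound}. Put $\psi=\frac12\log(1/\gamma)$, $\psi_t=(1-t/T)\psi$, and $v(t)=\e^{-\psi_t}u(t)$. For $0<t<T$, the function $\e^{-\psi_t}$ is bounded and Lipschitz continuous, and it depends differentiably on $t$ in $L^\infty$. Therefore,
\begin{align*}
	\frac12\frac{\mathrm d}{\mathrm dt}\norm{v}^2
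	&=\frac1T\int\psi\abs{v}^2\dd x-\RE\fh[u,\e^{-2\psi_t}u]\\
	&=\frac1T\int\psi\abs{v}^2\dd x-\fh[v]+\int\abs{\nabla\psi_t}^2\abs{v}^2\dd x
	\leq\Bigl(\frac CT+\frac{R^2}4\Bigr)\norm{v}^2.
\end{align*}
Since $v$ is continuous on $[0,T]$ with $v(0)=\gamma^{1/2}g$ and $v(T)=u(T)$, Gronwall's lemma gives \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
(a) Let $\abs{\omega\cap Q_k}\leq R\gamma(k)$ for all $k$, and let $C_T(\omega)<\infty$. For $\tau\in(0,1]$, Lemma~\ref{lem:weighted} gives
\[
	\norm{u(T+\tau)}^2\leq C_T(\omega)\int_\tau^{T+\tau}\norm{u(t)}_\omega^2\dd t\leq C\norm{g}_\gamma^2.
\]
Hence $T_\gamma\leq T+\tau$ by Lemma~\ref{lem:form}, and so $T_\gamma\leq T(\omega)$. Now let $\omega$ be as in Theorem~\ref{thm:explicit}, let $T>T_\gamma$, and let $\tau\in(0,1]$. By Lemma~\ref{lem:form} and \eqref{eq:weighted-obs},
\[
	\norm{u(T+\tau)}^2\leq C'\norm{u(\tau)}_\gamma^2\leq C\int_0^\tau\norm{u(t)}_\omega^2\dd t.
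\]
This shows that $T(\omega)\leq T_\gamma$.

(b) By Corollary~\ref{cor:trace}, the infimum in question is $T_*$, and every set of finite measure has $T(\omega)\geq T_*$. So we may assume that $T_*<\infty$. For $n\in\NN$, let $a_n$ be the function from Lemma~\ref{lem:factor} for $t=T_*+1/n$. It is bounded, integrable, and not zero. Define
\[
	\gamma=\sum_{n=1}^\infty c_n\,\e^{-\abs{\cdot}}*a_n,
\]
with $c_n>0$ so small that $\gamma\leq1$ and $\sum_k\gamma(k)\leq m$. Then $\gamma$ satisfies \eqref{eq:loglip} with $R=1$. Let $p_s$ be the free heat kernel. By \eqref{eq:domination},
\[
	\norm{u(T_*+2/n)}^2\leq\norm{u(1/n)}_{a_n}^2\leq\int(p_{1/n}*a_n)\abs{g}^2\dd x\leq C_n\norm{g}_\gamma^2.
\]
Thus $T_\gamma\leq T_*$ by Lemma~\ref{lem:form}. Choose $n_k$ so large that \eqref{eq:scale} holds with $\kappa=1$, and let $\omega$ be the union of the cubes $\gamma(k)^{1/d}Q$ over all $Q\in\cQ_k$ and $k\in\ZZ^d$. This union is locally finite and has measure at most $m$. By part (a), $T(\omega)=T_\gamma\leq T_*$.
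\end{proof}

\begin{remark}\label{rem:examples}
(1) In the example $V=\alpha\log(1+\abs{x})$, $\gamma=(1+\abs{x})^{-\beta}$ from the introduction, we have $\frac12\log(1/\gamma)=\frac{\beta}{2\alpha}V$. Testing \eqref{eq:formbound} with translates of a fixed function shows that $T_\gamma=\beta/(2\alpha)$. Letting $\beta\downarrow d$ gives $T_*\leq d/(2\alpha)$. Conversely, let $\varphi_k$ be the translates of a normalized test function supported in $Q_0$. Then $\tr\e^{-2TH}\geq\sum_k\e^{-2T\fh[\varphi_k]}$ by Jensen's inequality, and this series diverges for $2\alpha T\leq d$.

(2) The potential need not tend to infinity. For $V(x)=x_1^2x_2^2$ on $\RR^2$ one has $H\geq\frac12(-\Delta+\abs{x_1}+\abs{x_2})$, see \cite{Simon}. Hence $T_\gamma=0$ for $\gamma=(1+\abs{x})^{-3}$. With $n_k=\lceil(1+\abs{k})^2\rceil$, every set satisfying \eqref{eq:sensor} observes the semigroup in every positive time, and such a set can have finite measure.

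(3) Let $V(x)=\abs{x}^\beta$ with $\beta>0$. The Feynman-Kac formula and Jensen's inequality give $N(t)^2\leq\int\e^{-2tV}$. Testing with a cutoff function on the scale $t^{-1/\beta}$ shows that $N(t)^2$ is in fact comparable to $t^{-d/\beta}$ for $t\leq1$. By \eqref{eq:cost} with $t=T/2$, the optimal constant $\inf_{\abs{\omega}\leq m}C_T(\omega)$ is then comparable to $m^{-1}T^{-1-d/\beta}$ for $m,T\leq1$. Here the sensor set may depend on $T$.

(4) Let $X=\RR$ carry the measure $\e^{x^2}\dd x$, and let the generator be $\partial_x^2+2x\partial_x$. It is unitarily equivalent to $\partial_x^2-x^2-1$, so the semigroup is of trace class. It satisfies \eqref{eq:kernel} with nonnegative kernels and $\int_Xk_t(x,y)\dd y=1$. Since $\abs{X}=\infty$, we have $N(t)=\infty$ for all $t$, and no set of finite measure observes the semigroup in any time.
\end{remark}

\section{Proof of Theorem~\ref{thm:GS}}

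Let $Q$ be a cube of side $\ell$, let $E\subset Q$ satisfy $\abs{E}=\delta\abs{Q}>0$, and denote by $f_Q$ the mean of $f\in H^1(Q)$. Then
\[
	\norm{f_Q}_Q=\delta^{-1/2}\norm{f_Q}_E\leq\delta^{-1/2}\bigl(\norm{f}_E+\norm{f-f_Q}_Q\bigr),
\]
and the Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
	\norm{f}_Q^2\leq\frac2\delta\norm{f}_E^2+\frac{8\ell^2}\delta\norm{\nabla f}_Q^2.
\end{equation}

For $j\in\NN$, partition $(-2^j,2^j)^d$ into cubes of side $\ell_j=2^{-(d+2)j}$. In each of them, take the concentric open cube of relative volume $\delta_j=\min\{1,2^{-d}m\}\,2^{-(d+1)j}$. Let $\omega$ be the union of all these cubes over all $j$. Then $\abs{\omega}\leq\sum_j2^{d(j+1)}\delta_j\leq m$. We sum \eqref{eq:poincare} over the $j$-th partition and use $\abs{x}\geq2^j$ outside $(-2^j,2^j)^d$. This yields, for all $j\in\NN$,
\[
	\norm{f}^2\leq C2^{(d+1)j}\norm{f}_\omega^2+C4^{-j}\bigl(\norm{\nabla f}^2+\norm{\abs{x}f}^2\bigr),
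\]
where $C$ depends only on $d$ and $m$.

Now let the semigroup satisfy \eqref{eq:weak-smoothing}, let $0\leq s<t\leq1$, and put $\tau=t-s$. For $t'\in(s+\tau/2,t)$, we have $\norm{u(t)}\leq C\norm{u(t')}$. We apply the last inequality to $f=\cT(t'-s)u(s)$ and average over $t'$. With a constant that also depends on the semigroup, we get
\[
	\norm{u(t)}^2\leq\frac C\tau2^{(d+1)j}\int_s^t\norm{u(t')}_\omega^2\dd t'+4^{-j}\exp(C\tau^{-p})\norm{u(s)}^2.
\]
Given $0<\eps\leq\exp(-A\tau^{-p})$, choose $j$ with $2^{-j}\leq\eps<2^{1-j}$. If $A$ is large enough, independently of $\tau$ and $\eps$, then the two coefficients are at most $\eps^{-A}$ and $\eps$, respectively. Lemma~\ref{lem:telescoping} completes the proof.\qed

\appendix

\section{Auxiliary estimates}

We collect three standard tools in the form used above. The first is an instance of Davies' method of exponential weights \cite{Davies}.

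\begin{lemma}\label{lem:weighted}
Let $H=-\Delta+V$ with $0\leq V\in L^\infty_{\mathrm{loc}}(\RR^d)$, and let $\gamma \colon \RR^d \to (0,1]$ satisfy \eqref{eq:loglip}. Then
\[
	\norm{\e^{-zH}g}_\gamma^2\leq\e^{R^2\RE z}\norm{g}_\gamma^2\quad\text{for}\quad\abs{\IM z}\leq\RE z.
\]
If $\abs{\omega\cap Q_k}\leq R\gamma(k)$ for all $k$, then also
\[
	\norm{\e^{-tH}g}_\omega^2\leq C(d,R)\,t^{-d/2}\norm{g}_\gamma^2\quad\text{for}\quad0<t\leq1.
\]
\end{lemma}

\begin{proof}
Let $v(s)=\e^{-s(1+\mathrm i\sigma)H}g$ with $\sigma\in[-1,1]$. Multiplication by $\gamma$ preserves $\mathcal D(\fh)$, and $\abs{\nabla\gamma}\leq R\gamma$. Hence, for $s>0$,
\[
	\frac12\frac{\mathrm d}{\mathrm ds}\norm{v}_\gamma^2
	=-\RE\bigl((1+\mathrm i\sigma)\fh[v,\gamma v]\bigr)
	\leq-\norm{\nabla v}_\gamma^2+\sqrt2R\norm{\nabla v}_\gamma\norm{v}_\gamma
	\leq\frac{R^2}2\norm{v}_\gamma^2.
\]
This proves the first bound. Since $V\geq0$, the semigroup is dominated by the free one, so
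\begin{equation}\label{eq:domination}
	\abs{\e^{-tH}g}^2\leq(p_t*\abs{g})^2\leq p_t*\abs{g}^2,
	\qquad p_t(x)=(4\pi t)^{-d/2}\e^{-\abs{x}^2/(4t)}.
\end{equation}
The second bound follows because, for $t\leq1$,
\[
	(p_t*\one_\omega)(y)\leq\frac{R\gamma(y)}{(4\pi t)^{d/2}}\sum_{k\in\ZZ^d}\e^{R\abs{k-y}-\dist(y,Q_k)^2/4}\leq Ct^{-d/2}\gamma(y).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two-constants}
There are universal constants $C>0$ and $\theta\in(0,1)$ such that every holomorphic function $h$ on $\{\abs{\zeta}<2\}\subset\CC$ with values in a Hilbert space and $\norm{h}\leq B$ satisfies
\[
	\sup_{\abs{\zeta}\leq1}\norm{h(\zeta)}^2\leq CB^{2(1-\theta)}\Bigl(\int_{-1}^1\norm{h(s)}^2\dd s\Bigr)^\theta.
\]
\end{lemma}

\begin{proof}
Denote the integral by $\delta^2$, so that $\delta\leq2B$. For a unit vector $v$, the function $\Phi(\zeta)=\int_0^\zeta\langle h(s),v\rangle\dd s$ is bounded by $\delta$ on $[-1,1]$ and by $2B$ on the disc. The two-constants theorem in the disc slit along $[-1,1]$ gives $\abs{\Phi}\leq\delta^\theta(2B)^{1-\theta}$ on the circle $\abs{\zeta}=3/2$. Now apply Cauchy's estimate to $\Phi'$ and take the supremum over $v$.
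\end{proof}

The last lemma is a version of \cite[Lemma~2.1]{Miller10}.

\begin{lemma}\label{lem:telescoping}
Let $A\geq1$ and $p>0$. Let $E,o\colon[0,1]\to[0,\infty)$, where $E$ is bounded and $o$ is integrable. Suppose that
\[
	E(t)\leq\eps^{-A}\int_s^to(t')\dd t'+\eps E(s)
\]
for all $0\leq s<t\leq1$ and $0<\eps\leq\exp(-A(t-s)^{-p})$. Then, with $K=K(A,p)$,
\[
	E(T)\leq\exp(KT^{-p})\int_0^To(t)\dd t,\quad T\in(0,1].
\]
\end{lemma}

\begin{proof}
Put $q=1+1/A$, $t_j=Tq^{-j/p}$, and $\eps_j=\exp(-A(t_j-t_{j+1})^{-p})$ for $j\in\NN_0$. Then $\eps_{j+1}=\eps_j^q$, that is, $\eps_{j+1}^A=\eps_j^{A+1}$. The hypothesis therefore gives
\[
	\eps_j^AE(t_j)-\eps_{j+1}^AE(t_{j+1})\leq\int_{t_{j+1}}^{t_j}o(t)\dd t.
\]
Since $\eps_j\to0$, summing over $j$ proves the claim with $K=A^2(1-q^{-1/p})^{-p}$.
\end{proof}

\end{document}
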